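\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks[4]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\prooftheo}[1]{\medskip\noindent\textsc{Proof of Theorem} \ref{#1}. }
\newcommand{\prooflem}[1]{\noindent\textsc{Proof of Lemma} \ref{#1}. }
\newcommand{\proofkorr}[1]{\medskip\noindent\textsc{Proof of Corollary} \ref{#1}. }
\newcommand{\QED}{\hfill$\Box$}

\begin{document}
\title{Limit laws of maxima in a H\"usler-Reiss model\\ with arbitrary correlations}
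\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\bf Abstract:} The H\"usler-Reiss distribution describes the maxima of $n$ independent Gaussian vectors with strongly correlated components. We drop independence and assume only that all entries are jointly Gaussian with mean zero and unit variance, keeping the classical norming constants. We prove that, with probability tending to one, the correlation between any two extreme entries is close to $0$ or close to $1$. Consequently every subsequential limit of the componentwise maxima is a mixture of max-stable laws, possibly with mass at $-\infty$. If the margins have Gumbel limits under this norming, then every joint limit is max-stable. Under the H\"usler-Reiss condition with finite parameter, the H\"usler-Reiss limit holds if and only if each of the two maxima stays below the norming constant with probability tending to $1/e$.

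{\bf Key Words:} H\"usler-Reiss distribution; Gaussian triangular arrays; extremal types theorem; Berman's condition; Cox process; Ehrhard's inequality.
\end{quote}

\section{Introduction}
Maxima of independent copies of a bivariate Gaussian vector with fixed correlation less than one are asymptotically independent \cite{Sib}. H\"usler and Reiss \cite{HR} obtained dependent limits by letting the correlation vary with the sample size. Let $\Phi$ and $\varphi$ be the $N(0,1)$ distribution function and density, and put
\begin{equation}\label{bn}
n(1-\Phi(b_n))=1,\qquad u_n(x)=b_n+x/b_n,\qquad \Lambda(x)=\exp(-e^{-x}).
\end{equation}
If $(X_{nk},Y_{nk})$, $1\le k\le n$, are independent standard Gaussian pairs with correlation $\rho_n$, and
\begin{equation}\label{HRc}
\lim_{n\to\infty}\tfrac12 b_n^2(1-\rho_n)=\lambda^2,\qquad \lambda\in[0,\infty],
\end{equation}
then
\begin{equation}\label{HRl}
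\lim_{n\to\infty}\sup_{x,y\in\RR}\Big|\PP\Big(\max_{k\le n}X_{nk}\le u_n(x),\ \max_{k\le n}Y_{nk}\le u_n(y)\Big)-H_\lambda(x,y)\Big|=0 .
\end{equation}
Here
\[
H_\lambda(x,y)=\exp\Big(-\Phi\Big(\lambda+\frac{y-x}{2\lambda}\Big)e^{-x}-\Phi\Big(\lambda+\frac{x-y}{2\lambda}\Big)e^{-y}\Big),
\]
and $H_0$, $H_\infty$ are defined by continuity. Hashorva, Peng and Weng \cite{HPW} asked how well $H_\lambda$ describes the maxima. For independent pairs they expanded the error in powers of $b_n^{-2}$ under refinements of \eqref{HRc}. For dependent pairs two more basic questions come first: when does \eqref{HRl} hold, and what can replace it when it fails?

Earlier work treats particular correlation structures. For stationary sequences, Berman \cite{Ber} proved the Gumbel limit when the correlations decay faster than $1/\ln n$, and Mittal and Ylvisaker \cite{MY} found a randomly shifted Gumbel law at the boundary. Hashorva and Weng \cite{HW} extended both results to stationary H\"usler-Reiss arrays, with conditions on all auto- and cross-correlations. Clusters in stationary arrays are studied in \cite{HHR,HPW2}, and non-stationary systems under Berman-type conditions in \cite{IRZZ}. For independent but non-identically distributed pairs, Engelke, Kabluchko and Schlather \cite{EKS} showed that the limits are exactly the max-mixtures of the laws $H_\lambda$. For general Gaussian arrays there are results on relative stability \cite{GS}, and on concentration and multiple peaks \cite{Cha,DEZ}, but these do not identify limit laws.

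In this paper we keep the norming \eqref{bn} and allow arbitrary correlations. Our central result is that correlations of intermediate size, say $1/2$, asymptotically never occur between two extreme entries. Dichotomies of this kind are known for particular fields at their own extreme levels, such as branching Brownian motion \cite{ABK} and the planar Gaussian free field \cite{DZ}, where the proofs use the geometry of the model. We show that the dichotomy holds for every standard Gaussian vector at every high level at which the mean number of exceedances is bounded.

From this we derive an extremal types theorem: every subsequential limit of the maxima is a mixture of max-stable laws. We then show that the mixture is trivial as soon as it is trivial in each margin, in analogy with the theorem of Peccati and Tudor \cite{PT} on normal limits in Wiener chaos. In particular, for finite $\lambda$ we obtain a necessary and sufficient condition for \eqref{HRl} which does not involve the correlations between $X_{nk}$ and $Y_{nl}$, $k\ne l$.

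Several of our tools are borrowed. The passage from a dichotomy to a Cox process by resampling a small part of the field is due to Biskup and Louidor \cite{BL}, following Liggett \cite{Lig}; see also \cite{SZ}. Lower deviations of convex functions are deduced from Ehrhard's inequality \cite{Ehr} as in \cite{PV}. Our use of Gaussian interpolation follows \cite{Cha} and \cite{Hu}. The main new ingredient is Lemma \ref{key}. It shows that intermediate correlations between extremes generate correlations between extremes at all smaller scales. Summed over the scales, these would force the variance of a smoothed maximum to diverge.

Section \ref{sec2} states the results and discusses their scope. Section \ref{sec3} contains the proofs.

\section{Main Results}\label{sec2}
We call a finite family $(X_i)_{i\in I}$ a \emph{standard Gaussian family} if it is jointly Gaussian with $N(0,1)$ margins, and we write $r_{ij}=\EE X_iX_j$. The matrix $(r_{ij})$ may be singular and may have entries of both signs.

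\begin{theorem}\label{th1}
For every $K>0$ and $\delta\in(0,1/2)$,
\[
\lim_{u\to\infty}\ \sup\ \PP\Big(\exists\, i,j\in I:\ X_i\ge u,\ X_j\ge u,\ r_{ij}\notin(-\delta,\delta)\cup(1-\delta,1]\Big)=0,
\]
where the supremum is over all standard Gaussian families with $|I|(1-\Phi(u))\le K$.
\end{theorem}

Now fix $d\ge1$. In the rest of this section, $\bX_{nk}=(X_{nk}^{(1)},\dots,X_{nk}^{(d)})$, $1\le k\le n$, is any triangular array whose $nd$ entries form a standard Gaussian family for each $n$. We index the entries by $i=(k,a)$, let $I_a=\{(k,a):k\le n\}$, and put
\[
\xi_i=b_n(X_{nk}^{(a)}-b_n),\qquad M_{n,a}=\max_{i\in I_a}\xi_i,\qquad \bM_n=(M_{n,1},\dots,M_{n,d}).
\]
Inequalities between vectors, and the map $u_n$, are understood componentwise.

Extremes may come in clusters, which we record as follows. Fix an ordering of the indices, and call $i$ a \emph{leader} if it is the first index at which $\max\{\xi_j:r_{ij}>1/2\}$ is attained. The shape $\omega_i$ of its cluster is given by
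\[
\omega_{i,a}=\max\{e^{\xi_j-\xi_i}:\ j\in I_a,\ r_{ij}>1/2\},\qquad a\le d,
\]
with $\max\emptyset=0$. It belongs to $\Sp=\{\omega\in[0,1]^d:\max_a\omega_a=1\}$. Let $\Pi_n$ be the point process formed by the pairs $(\xi_i,\omega_i)$ of all leaders. Point processes are given the vague topology on $(-\infty,\infty]\times\Sp$.

\begin{theorem}\label{th2}
Every subsequence has a further subsequence for which there is a random finite measure $\Theta$ on $\Sp$ with the following properties. The process $\Pi_n$ converges in distribution to the Cox process with random intensity $e^{-t}\dd t\,\Theta(\dd\omega)$, and for all $\bx\in\RR^d$
\begin{equation}\label{mix}
\PP(\bM_n\le\bx)\to\EE e^{-V(\bx)},\qquad V(\bx)=\int_{\Sp}\max_{a\le d}\big(\omega_ae^{-x_a}\big)\,\Theta(\dd\omega).
\end{equation}
Moreover, $\vartheta_a=\int\omega_a\,\Theta(\dd\omega)$ satisfies $\EE\vartheta_a\le1$ for each $a$, and
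\begin{equation}\label{dom}
\EE V(\bx)\le\liminf\sum_{k=1}^n\PP\big(\bX_{nk}\not\le u_n(\bx)\big).
\end{equation}
\end{theorem}

Given $\Theta$, the function $e^{-V}$ is a max-stable distribution function with margins $\Lambda^{\vartheta_a}$, where $\vartheta_a=0$ means that the $a$th component equals $-\infty$. Under \eqref{HRc}, inequality \eqref{dom} reads $\EE V\le-\ln H_\lambda$. The limits in \cite{MY,HW} show that $\Theta$ can be random. Our next result says that any such randomness is visible in the margins.

\begin{theorem}\label{th3}
Suppose that for each $a\le d$ there is a constant $\theta_a\in[0,1]$ such that $\PP(M_{n,a}\le x)\to\Lambda^{\theta_a}(x)$ for all $x\in\RR$. Then every measure $\Theta$ in Theorem \ref{th2} is deterministic. Hence every subsequential limit of $\bM_n$ is max-stable, and every subsequential limit of $\Pi_n$ is a Poisson process.
\end{theorem}

When the margins behave as in the independent case, the joint law can be computed. It suffices to check this behaviour at a single level:
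\begin{equation}\label{marg}
\lim_{n\to\infty}\PP\Big(\max_{k\le n}X_{nk}^{(a)}\le b_n\Big)=e^{-1},\qquad a=1,\dots,d .
\end{equation}

\begin{theorem}\label{th4}
Suppose that \eqref{marg} holds.
\begin{itemize}
\item[(i).] If $b_n^2\big(1-\EE X_{nk}^{(a)}X_{nk}^{(a')}\big)$ is bounded uniformly in $n,k,a,a'$, then
\[
\lim_{n\to\infty}\sup_{\bx\in\RR^d}\Big|\PP(\bM_n\le\bx)-\prod_{k=1}^n\PP\big(\bX_{nk}\le u_n(\bx)\big)\Big|=0 .
\]
\item[(ii).] Let $d=2$, with no further assumption. Put $\rho_{nk}=\max_{l\le n}\EE X_{nk}^{(1)}X_{nl}^{(2)}$ and $\lambda_{nk}=(b_n^2(1-\rho_{nk})/2)^{1/2}$. Then
\[
\lim_{n\to\infty}\sup_{x,y\in\RR}\Big|\PP(M_{n,1}\le x,\ M_{n,2}\le y)-\prod_{k=1}^nH_{\lambda_{nk}}^{1/n}(x,y)\Big|=0 .
\]
Consequently $\bM_n$ converges in distribution if and only if the empirical law of $\lambda_{n1},\dots,\lambda_{nn}$ converges weakly to a law $\nu$ on $[0,\infty]$. The limit is then $\exp\big(\int\ln H_\lambda\,\nu(\dd\lambda)\big)$.
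\end{itemize}
\end{theorem}

Part (ii) extends the classification in \cite[Theorem 2.5]{EKS} from independent pairs to all arrays satisfying \eqref{marg}. For the two classical bivariate theorems we obtain the following.

\begin{corollary}\label{cor}
(i). Let $(X_{nk},Y_{nk})$, $k\le n$, form a standard Gaussian family with $\EE X_{nk}Y_{nk}=\rho_n$ for all $k$, the other correlations being arbitrary. Suppose that \eqref{HRc} holds with $\lambda<\infty$. Then \eqref{HRl} holds if and only if
\[
\PP\Big(\max_{k\le n}X_{nk}\le b_n\Big)\to e^{-1}\quad\mbox{and}\quad \PP\Big(\max_{k\le n}Y_{nk}\le b_n\Big)\to e^{-1}.
\]
(ii). If $\EE X_{nk}^{(a)}X_{nl}^{(a')}\le r<1$ for all $n,k,l$ and all $a\ne a'$, then every limit in \eqref{mix} equals $\EE\prod_{a}\Lambda^{\vartheta_a}(x_a)$. That is, the components are independent up to random shifts.
\end{corollary}

\begin{remark}\rm
(a) Theorem \ref{th1} does not follow from counting pairs. Take $n^{3/5}$ independent groups of $n^{2/5}$ variables, with correlation $1/2$ inside each group. The maximum has the limit $\Lambda$ by \cite{BK}, yet the mean number of pairs of exceedances of $b_n$ with correlation $1/2$ is $n^{1/15+o(1)}$.

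(b) The bound on $|I|(1-\Phi(u))$ cannot be dropped. Consider the $n=m^2$ variables $(U_k+U_l')/\sqrt2$, $k,l\le m$, where all $U_k,U'_l$ are independent $N(0,1)$, and let $u=\sqrt2\,b_m$. The mean number of exceedances is only of order $\sqrt{\ln n}$. With probability bounded away from zero, two of the $U_k$ and one of the $U'_l$ exceed $b_m$, which gives two exceedances with correlation $1/2$.

(c) The case $\lambda=\infty$ must be excluded from Corollary \ref{cor}(i), as the example $Y_{nk}=X_{n,k+1}$ with independent $X_{nk}$ shows. It is covered by Theorem \ref{th4}(ii).

(d) Theorems \ref{th2}--\ref{th4} concern the norming \eqref{bn} only. If the dependence is so strong that all components of $\bM_n$ tend to $-\infty$, as for log-correlated fields, then $\Theta=0$. We do not determine which random measures $\Theta$ occur, and we claim no rate of convergence.
\end{remark}

\section{Proofs}\label{sec3}
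We write w.h.p.\ for ``with probability tending to one''. For symmetric matrices, $\ip ST=\operatorname{tr}(ST)$, $\|S\|=\ip SS^{1/2}$, and $S\preceq T$ means that $T-S$ is positive semidefinite. We put $\mathcal P=\{S\succeq0:\|S\|\le1\}$. The letter $Z$ denotes a vector of $D$ independent $N(0,1)$ variables. No constant below depends on $D$.

Let $(X_i)_{i\in I}$ be a standard Gaussian family with $|I|(1-\Phi(u))\le K$ and $u\ge1$. Write $X_i=\ip{v_i}Z$ with unit vectors $v_i$, and set $\xi_i=u(X_i-u)$. The density of $\xi_i$ at $t$ is at most $u^{-1}\varphi(u)e^{-t}\le2(1-\Phi(u))e^{-t}$. Hence
\begin{equation}\label{int}
\sum_{i\in I}\PP(\xi_i\in\dd t)\le2Ke^{-t}\,\dd t .
\end{equation}
By considering $X_i+X_j$ we also have
\begin{equation}\label{pair}
\PP(X_i\ge u,\ X_j\ge u)\le\exp\big(-u^2/(1+r_{ij})\big).
\end{equation}

For $s\in(0,1)$ we split the field as
\begin{equation}\label{split}
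Z=\sqrt{1-s^2}\,Z'+sZ'',\qquad \widetilde Z=\sqrt{1-s^2}\,Z'+s\widetilde Z'',\qquad w=su,
\end{equation}
where $Z',Z'',\widetilde Z''$ are independent standard normal vectors. A tilde marks quantities computed from $\widetilde Z$. Thus
\[
\xi_i=m_i+w\ip{v_i}{Z''},\qquad m_i=u\big(\sqrt{1-s^2}\,\ip{v_i}{Z'}-u\big).
\]
Let $J=\{i\in I:|m_i+w^2|\le w^{3/2}\}$, a set determined by $Z'$. Regression on $\xi_i$ shows that, given $\xi_i$, the variable $m_i+w^2$ is normal with mean $(1-s^2)\xi_i$ and variance $w^2(1-s^2)$. By Markov's inequality and \eqref{int}, for $w\ge1$ and $x\in\RR$,
\begin{equation}\label{loc}
\PP(\exists\, i\notin J:\ \xi_i\ge x)\le\frac{2K}{w^{3}}\int_x^\infty(t^2+w^2)e^{-t}\,\dd t\le\frac{C(K,x)}{w}.
\end{equation}

For $f\in L^2$ define $\Psi_f(1-s^2)=\operatorname{Cov}(f(Z),f(\widetilde Z))$. The Hermite expansion $f=\sum_kf_k$ gives $\Psi_f(t)=\sum_{k\ge1}t^k\,\EE f_k(Z)^2$. If $f$ is $C^2$ and its derivatives up to order two grow at most polynomially, it also gives the standard identities
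\begin{equation}\label{chaos}
\Psi_f'(0)=|\EE\nabla f(Z)|^2,\qquad \Psi_f''(0)=\|\EE\nabla^2f(Z)\|^2,\qquad \Psi_f''(1-s^2)=\EE\ip{\nabla^2f(Z)}{\nabla^2f(\widetilde Z)}.
\end{equation}

In the first two lemmas, $\zeta_k(z)=c_k+\ip{e_k}z$, $k\in\mathcal K$, are finitely many affine functions on $\RR^D$, and $h=\max_k\zeta_k$. We assume that, for some $L,\alpha>0$,
\begin{equation}\label{win}
\PP(|h(Z)|\le L)\ge\alpha .
\end{equation}
Let $k(z)$ be the first maximizing index at $z$, and put $\nu(k)=\PP(|h(Z)|\le L,\ k(Z)=k)$. Then $\nu(\mathcal K)\ge\alpha$, and for every nonempty $\mathcal K'\subset\mathcal K$
\begin{equation}\label{sub}
\PP\Big(\big|\max_{k\in\mathcal K'}\zeta_k(Z)\big|\le L\Big)\ge\nu(\mathcal K').
\end{equation}

\begin{lemma}\label{ehr}
Under \eqref{win} there are $C,c>0$, depending only on $L$ and $\alpha$, such that $\PP(h(Z)<-x)\le Ce^{-cx^2}$ for all $x\ge0$.
\end{lemma}

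\prooflem{ehr} Ehrhard's inequality \cite{Ehr} states that, for convex sets $A,B$ of positive measure and $\theta\in(0,1)$,
\[
\Phi^{-1}\big(\PP(Z\in\theta A+(1-\theta)B)\big)\ge\theta\,\Phi^{-1}(\PP(Z\in A))+(1-\theta)\,\Phi^{-1}(\PP(Z\in B)).
\]
Put $F(t)=\PP(h(Z)\le t)$ and $t_0=-L-1$. Since $h$ is convex, $\psi=\Phi^{-1}\circ F$ is concave on $\{F>0\}$. The claim is trivial if $h$ is constant or $F(t_0)=0$. Otherwise $\psi(t_0)$ and $\psi(L)$ are finite. From $F(L)-F(t_0)\ge\alpha$ we get $\psi(t_0)\le\Phi^{-1}(1-\alpha)$ and $\psi(L)-\psi(t_0)\ge\alpha$. By concavity,
\[
\psi(t)\le\Phi^{-1}(1-\alpha)-\frac{\alpha}{2L+1}(t_0-t),\qquad t\le t_0,
\]
which proves the lemma. \QED

\medskip
The next lemma finds a large $\zeta_k$ whose gradient is nearly orthogonal to a given vector.

\begin{lemma}\label{sel}
Under \eqref{win} there is a matrix $S\in\mathcal P$ such that, for all $y\in\RR^D$ and $x>0$ with $\ip y{Sy}\le cx^2$,
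\[
\PP\big(\mbox{there is no $k$ with }\zeta_k(Z)\ge-x\mbox{ and }|\ip{e_k}y|\le x\big)\le Ce^{-cx^2}.
\]
Here $C,c>0$ depend only on $L$ and $\alpha$.
\end{lemma}

\prooflem{sel} We first show that there is $t=t(L,\alpha)$ with
\begin{equation}\label{weak}
\nu\{k:\ip{e_k}{Te_k}\ge t\}\le\alpha/2\qquad\mbox{for every }T\in\mathcal P .
\end{equation}
The left side equals $\PP(Z\in B)$, where $B=\{z:|h(z)|\le L,\ \ip{e_{k(z)}}{Te_{k(z)}}\ge t\}$. Let $\eta=\alpha/4$, let $Z^\circ$ be an independent copy of $Z$, and put
\[
U=\sqrt\eta\,T^{1/2}Z^\circ,\qquad Z_\theta=Z+\theta U,\qquad 0\le\theta\le1.
\]
The relative entropy of $N(0,\mathrm{Id}+\theta^2\eta T)$ with respect to $N(0,\mathrm{Id})$ is at most $\eta^2\|T\|^2/4$. By Pinsker's inequality, $\PP(Z\in B)\le\eta+\PP(Z_\theta\in B)$.

The function $\theta\mapsto h(Z_\theta)$ is convex, so it passes through $[-L,L]$ at most twice. Its derivative is $\ip{e_{k(Z_\theta)}}U$ for almost every $\theta$. Therefore
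\[
\int_0^1|\ip{e_{k(Z_\theta)}}U|\,\mathbf 1\{Z_\theta\in B\}\,\dd\theta\le4L .
\]
Given $Z_\theta$, the vector $Z^\circ$ is Gaussian with covariance $(\mathrm{Id}+\theta^2\eta T)^{-1}\succeq\frac12\mathrm{Id}$. On $\{Z_\theta\in B\}$ the variable $\ip{e_{k(Z_\theta)}}U$ is thus conditionally normal with variance at least $\eta t/2$, and its conditional absolute mean is at least $\sqrt{\eta t/\pi}$. Taking expectations gives
\[
\PP(Z\in B)\le\eta+4L\sqrt{\pi/(\eta t)},
\]
and \eqref{weak} follows for large $t$.

Let $\mathcal M$ be the set of measures $\mu$ with $0\le\mu\le\nu$ and $\mu(\mathcal K)\ge\alpha/2$, and let $T_\mu=\sum_k\mu(k)e_ke_k^\top$. By \eqref{weak}, for each $T\in\mathcal P$ the restriction $\mu$ of $\nu$ to $\{k:\ip{e_k}{Te_k}<t\}$ belongs to $\mathcal M$ and satisfies $\ip T{T_\mu}\le t$. The sets $\mathcal M$ and $\mathcal P$ are compact and convex, and $\ip T{T_\mu}$ is bilinear. By the minimax theorem, a single $\mu\in\mathcal M$ satisfies $\ip T{T_\mu}\le t$ for all $T\in\mathcal P$. This means $\|T_\mu\|\le t$, and we take $S=T_\mu/t$.

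If $\ip y{Sy}\le\alpha x^2/(4t)$, then $\mu\{k:|\ip{e_k}y|>x\}\le\alpha/4$ by Markov's inequality. Hence the set $\mathcal K'=\{k:|\ip{e_k}y|\le x\}$ has $\nu(\mathcal K')\ge\alpha/4$. In view of \eqref{sub}, Lemma \ref{ehr} applies to $\mathcal K'$ and completes the proof. \QED

\medskip
The following lemma will be applied conditionally on $Z'$.

\begin{lemma}\label{key}
Let $A>1$, $\varepsilon>0$ and $\delta\in(0,1/2)$. There are $\ell_0$ and $w_0$, depending only on $A,\varepsilon,\delta$, with the following property. Let $J$ be a finite set, $w\ge w_0$, and
\[
\xi_i=m_i+\ip{y_i}Z,\qquad |y_i|=w,\qquad -2w^2\le m_i\le-w^2/2,\qquad i\in J,
\]
with nonrandom $m_i$ and $y_i$. Put $r_{ij}=\ip{y_i}{y_j}/w^2$ and $\Sigma_J=\sum_{i\in J}e^{2\xi_i}$, and write $i\sim j$ if $\delta\le r_{ij}\le1-\delta$. Suppose that
\begin{equation}\label{hyp}
\sum_{i\in J}\EE\min(1,e^{2\xi_i})\le A,\qquad \PP\big(\Sigma_J\le A,\ \exists\, i\sim j:\ \xi_i\ge0,\ \xi_j\ge0\big)\ge\varepsilon .
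\end{equation}
Then, for an independent copy $(\tilde\xi_i)$ of $(\xi_i)$,
\[
\PP\big(\exists\, i,k\in J:\ \tilde\xi_i\ge0,\ \xi_k\ge-4\ell_0,\ \ip{y_i}{y_k}\ge1\big)\ge\varepsilon/4 .
\]
\end{lemma}

\prooflem{key} The constants $C,c>0$ depend only on $A,\varepsilon,\delta$ and may change from line to line. Put $p_i=\PP(\xi_i\ge0)$, $\alpha=\varepsilon/(2A)$ and $L=\frac12\ln A$. By \eqref{hyp},
\begin{equation}\label{first}
\sum_ip_i\le A,\qquad \sum_i\PP(\xi_i\ge-\ell)\le Ae^{2\ell},\quad\ell\ge0 .
\end{equation}

\emph{Step 1: pruning.} For $j\in G\subset J$, let $E_j(G)$ be the event that $\Sigma_J\le A$, $\xi_j\ge0$, and $\xi_k\ge0$ for some $k\in G$ with $k\sim j$. Let $E(G)=\bigcup_{j\in G}E_j(G)$. Since $\sim$ is symmetric, $E(G)\subset E(G\setminus\{j\})\cup E_j(G)$.

Start from $G=J$ and delete, one at a time, any $j$ with $\PP(E_j(G))<\alpha p_j$. In total $\PP(E(G))$ decreases by at most $\alpha A=\varepsilon/2$. We end with a nonrandom set $G$ such that
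\begin{equation}\label{core}
\PP(E(G))\ge\varepsilon/2,\qquad \PP(E_j(G)\mid\xi_j\ge0)\ge\alpha\quad\mbox{for all }j\in G .
\end{equation}
For $j,k\in G$ with $k\sim j$, put
\[
\zeta_{jk}=\xi_k-r_{jk}\xi_j,\qquad e_{jk}=y_k-r_{jk}y_j,\qquad h_j=\max_{k\in G,\,k\sim j}\zeta_{jk}.
\]
The variable $\zeta_{jk}$ is an affine function of $Z$ with gradient $e_{jk}\perp y_j$, so the family $(\zeta_{jk})_k$ is independent of $\xi_j$. On $E_j(G)$ all $\xi_k$ are at most $L$, and it follows that $|h_j|\le L$. By \eqref{core} and independence, $\PP(|h_j|\le L)\ge\alpha$. Let $S_j\in\mathcal P$ be the matrix which Lemma \ref{sel} assigns to $(\zeta_{jk})_k$.

\emph{Step 2: a tail bound for quadratic forms.} We claim that for all $S\in\mathcal P$ and $t\ge0$
\begin{equation}\label{quad}
\sum_{i\in G}p_i\,\mathbf 1\{\ip{y_i}{Sy_i}\ge t\}\le Ce^{-t/32}.
\end{equation}
By \eqref{first} it suffices to treat large $t$. Let $Q=\ip Z{SZ}-\operatorname{tr}S$. For a $N(0,1)$ variable $U$ and $0\le x\le1/4$ we have $\EE e^{x(U^2-1)}\le e^{2x^2}$. Diagonalizing $S$ gives $\EE e^{Q/4}\le e^{1/8}$, and so $\PP(Q\ge t/8)\le2e^{-t/32}$.

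Let $i$ contribute to the sum in \eqref{quad}. Put $v=y_i/w$, $Y=\ip vZ$ and $q=Y^2\ip v{Sv}$. On $\{\xi_i\ge0\}$ we have $Y\ge w/2$ and hence $q\ge t/4$. Writing $Z=Yv+Z^\perp$, we find
\[
\EE(Q\mid Y)=q-\ip v{Sv}\ge q-1,\qquad \operatorname{Var}(Q\mid Y)\le2\|S\|^2+4Y^2|Sv|^2\le2+4q .
\]
By Chebyshev's inequality, $\PP(Q\ge t/8\mid\xi_i\ge0)\ge1-\alpha/2$ once $t$ exceeds a constant depending on $\alpha$. Together with \eqref{core} this gives
\[
\PP(\xi_i\ge0,\ \Sigma_J\le A,\ Q\ge t/8)\ge\alpha p_i/2.
\]
On $\{\Sigma_J\le A\}$ at most $A$ of the $\xi_i$ are nonnegative. Summing over $i$ therefore bounds the left side of \eqref{quad} by $(2A/\alpha)\,\PP(Q\ge t/8)$, which proves the claim.

\emph{Step 3: every index has a suitable neighbour.} For $i,j\in G$ and an integer $\ell\ge1$, let $B_{ij\ell}$ be the event that $\xi_j\ge-\ell$ and no $k\in G$ satisfies
\begin{equation}\label{step}
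k\sim j,\qquad \zeta_{jk}\ge-\ell^{2/3},\qquad |\ip{e_{jk}}{y_i}|\le\ell^{2/3}.
\end{equation}
The two conditions defining $B_{ij\ell}$ are independent. We apply Lemma \ref{sel} to those $i$ with $\ip{y_i}{S_jy_i}\le c\ell^{4/3}$, and \eqref{quad} with $S=S_j$ to the others. This yields
\[
\sum_{i\in G}p_i\,\PP(B_{ij\ell})\le C\,\PP(\xi_j\ge-\ell)\exp(-c\ell^{4/3}).
\]
Let $B_i=\{\xi_i<-3w^2\}\cup\bigcup_{j\in G}\bigcup_{\ell\ge\ell_0}B_{ij\ell}$. By \eqref{first},
\[
\sum_{i\in G}p_i\,\PP(B_i)\le A(1-\Phi(w))+C\sum_{\ell\ge\ell_0}\exp(2\ell-c\ell^{4/3})\le\varepsilon/4
\]
if $\ell_0$ and $w_0$ are large. We also require $9\delta^{-2}\ell_0^{-1/3}\le1/2$, $\delta\ell_0\ge2$ and $w_0^2\ge\ell_0$. By \eqref{core} and the independence of the two copies, with probability at least $\varepsilon/4$ there is an $i\in G$ such that $\tilde\xi_i\ge0$ and $B_i$ does not occur. Fix such an outcome and such an $i$.

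\emph{Step 4: a path from $i$ to an extreme index.} Put $j_0=i$ and $\tau_0=w^2$. Suppose that $j_m\in G$ and $\tau_m\ge\ell_0$ have been defined and that $\xi_{j_m}\ge-4\tau_m$. Take $\ell=\lceil4\tau_m\rceil\le5\tau_m$. Since $B_{ij_m\ell}$ does not occur, some $k=j_{m+1}\in G$ satisfies \eqref{step} with $j=j_m$. Put $r=r_{j_mj_{m+1}}$ and $\tau_{m+1}=r\tau_m$. Then
\[
\xi_{j_{m+1}}\ge r\,\xi_{j_m}-3\tau_m^{2/3},\qquad \ip{y_{j_{m+1}}}{y_i}\ge r\,\ip{y_{j_m}}{y_i}-3\tau_m^{2/3}.
\]
Thus each of the ratios $\xi_{j_m}/\tau_m$ and $\ip{y_{j_m}}{y_i}/\tau_m$ decreases in this step by at most $3\delta^{-1}\tau_m^{-1/3}$. Because $\tau_{m+1}\le(1-\delta)\tau_m$, the total decrease over any number of steps with $\tau_m\ge\ell_0$ is at most
\[
\frac{3\delta^{-1}\ell_0^{-1/3}}{1-(1-\delta)^{1/3}}\le9\delta^{-2}\ell_0^{-1/3}\le\frac12 .
\]
At $m=0$ the first ratio is at least $-3$ and the second equals $1$. So the condition $\xi_{j_m}\ge-4\tau_m$ is preserved, and the construction continues until the first $m$ with $\tau_m<\ell_0$. For this $m$ we have $\tau_m\ge\delta\ell_0$. The index $k=j_m$ therefore satisfies $\xi_k\ge-4\ell_0$ and $\ip{y_k}{y_i}\ge\delta\ell_0/2\ge1$. \QED

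\medskip
Our last lemma transfers decorrelation from the separate maxima to functions of all of them. The comparison of second derivatives in its proof is the argument behind Hu's covariance inequality \cite{Hu}.

\begin{lemma}\label{trans}
Let $L>0$, and let $\phi_1,\dots,\phi_d$ be smooth functions on $\RR$ which equal $1$ on $(-\infty,-L]$ and $0$ on $[L,\infty)$. Put $\chi(x)=(x+L+1)_+^3$. Let each of $h_1,\dots,h_d$ be a maximum of finitely many affine functions on $\RR^D$, and set $f=\prod_a\phi_a(h_a)$ and $g=\sum_a\chi(h_a)$. Then
\[
\Psi_f(t)\le C\big(\Psi_g(t)+\Psi_g(t)^{1/2}\big),\qquad 0<t<1,
\]
where $C$ depends only on $\phi_1,\dots,\phi_d$.
\end{lemma}

\prooflem{trans} A finite maximum $\max_k\zeta_k$ is the uniform limit of $\beta^{-1}\ln\sum_ke^{\beta\zeta_k}$ as $\beta\to\infty$. We may therefore assume that the $h_a$ are smooth and convex, with bounded first and second derivatives. With $\phi(\bx)=\prod_a\phi_a(x_a)$,
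\[
\nabla^2f=\sum_a\partial_a\phi\,\nabla^2h_a+\sum_{a,a'}\partial_a\partial_{a'}\phi\,\nabla h_a\nabla h_{a'}^\top,\qquad
\nabla^2g=\sum_a\big(\chi'(h_a)\nabla^2h_a+\chi''(h_a)\nabla h_a\nabla h_a^\top\big).
\]
Derivatives of $\phi$ involving the $a$th variable vanish where $h_a\le-L$, and elsewhere $\chi'(h_a),\chi''(h_a)\ge1$. Hence, for a constant $C_1$ depending only on $\phi$,
\[
-C_1\nabla^2g\preceq\nabla^2f\preceq C_1\nabla^2g,\qquad \nabla f\,\nabla f^\top\preceq C_1\nabla^2g .
\]
The pair $(Z,\widetilde Z)$ is exchangeable, so \eqref{chaos} gives
\[
C_1^2\Psi_g''-\Psi_f''=\EE\ip{\nabla^2(C_1g+f)(Z)}{\nabla^2(C_1g-f)(\widetilde Z)}\ge0 .
\]
Integrating twice yields $\Psi_f(t)\le t\Psi_f'(0)+C_1^2\Psi_g(t)$. Finally,
\[
\Psi_f'(0)=|\EE\nabla f|^2\le C_1\|\EE\nabla^2g\|=C_1\Psi_g''(0)^{1/2},
\]
and $t^2\Psi_g''(0)\le2\Psi_g(t)$. \QED

\prooftheo{th1} Since $|I|=O(ue^{u^2/2})$, the pairs with $r_{ij}\le-\delta$ are negligible by \eqref{pair} and a union bound. Suppose the theorem is false. Then there are $\varepsilon>0$ and a sequence of families with $u\to\infty$ such that
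\begin{equation}\label{contra}
\PP(\exists\, i\sim j:\ \xi_i\ge0,\ \xi_j\ge0)\ge4\varepsilon,
\end{equation}
where again $i\sim j$ means $\delta\le r_{ij}\le1-\delta$. Put
\[
\Sigma=\sum_{i\in I}e^{2\xi_i},\qquad W=\sum_{i\in I}\min(1,e^{2\xi_i}),\qquad g(Z)=\ln(1+\Sigma).
\]
We have $0\le g\le\ln(1+W)+2(\max_i\xi_i)_+$. By \eqref{int}, $\EE W\le4K$ and $\EE g^2\le C(K)$. In particular $\Sigma$ is tight.

We now choose the scale $s$ in \eqref{split}. With $\pi_i=e^{2\xi_i}/(1+\Sigma)$ and $\bar v=\sum_i\pi_iv_i$, the Cauchy--Schwarz inequality gives
\[
\nabla^2g=4u^2\Big(\sum_i\pi_iv_iv_i^\top-\bar v\bar v^\top\Big)\succeq4u^2\sum_i\kappa_iv_iv_i^\top,\qquad \kappa_i=\frac{e^{2\xi_i}}{(1+\Sigma)^2}.
\]
On the other hand,
\[
2\int_0^1s^4\,\Psi_g''(1-s^2)\,\frac{\dd s}s=\int_0^1(1-t)\Psi_g''(t)\,\dd t\le\operatorname{Var}g\le C(K).
\]
Hence there is $s\in[u^{-1/2},1)$ with $s^4\Psi_g''(1-s^2)\le C(K)/\ln u$. For this $s$ we have $w=su\ge\sqrt u\to\infty$, and by \eqref{chaos}
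\begin{equation}\label{small}
\EE\sum_{i,k\in I}\tilde\kappa_i\,\kappa_k\,(w^2r_{ik})^2\le\frac{C(K)}{\ln u}.
\end{equation}

Choose $A=A(K,\varepsilon)>1$ such that $\PP(\Sigma>A)\le\varepsilon/2$ and $\PP(\EE(W\mid Z')>A)\le\varepsilon/2$. By \eqref{contra} and \eqref{loc}, for large $u$ the event
\[
E=\big\{\EE(W\mid Z')\le A,\ \ \Sigma\le A,\ \ \exists\, i,j\in J:\ i\sim j,\ \xi_i\ge0,\ \xi_j\ge0\big\}
\]
has probability at least $2\varepsilon$. So $\PP(E\mid Z')\ge\varepsilon$ with probability at least $\varepsilon$. For each such value of $Z'$, the conditional law of $(\xi_i)_{i\in J}$ satisfies the hypotheses of Lemma \ref{key} with $y_i=wv_i$. Therefore
\[
\PP\big(\exists\, i,k\in I:\ \tilde\xi_i\ge0,\ \xi_k\ge-4\ell_0,\ w^2r_{ik}\ge1\big)\ge\varepsilon^2/4 .
\]
Take $A'=A'(K,\varepsilon)$ with $\PP(\Sigma>A')\le\varepsilon^2/16$. With probability at least $\varepsilon^2/8$, the last event occurs together with $\Sigma\le A'$ and $\widetilde\Sigma\le A'$. The left side of \eqref{small} is thus at least $\varepsilon^2e^{-8\ell_0}(1+A')^{-4}/8$. This does not depend on $u$, a contradiction. \QED

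\prooftheo{th2} We use the notation above with $u=b_n$ and $K=d$. For unit vectors,
\begin{equation}\label{tri}
r_{ij}\ge1-\delta\ \mbox{ and }\ r_{jk}\ge1-\delta\quad\mbox{imply}\quad r_{ik}\ge1-4\delta.
\end{equation}
So $r_{ij}>1/2$ is an equivalence relation on any set of indices whose correlations are all within $1/10$ of $\{0,1\}$. We call its classes \emph{clusters}.

For fixed $w\ge1$ and large $n$, every $i\in J$ satisfies $\ip{v_i}{Z'}\ge u_n(-2w^2)$. Hence $\EE|J|\le2de^{2w^2}$, and Theorem \ref{th1} applies to $(\ip{v_i}{Z'})_{i\in I}$ at this level with $\delta=e^{-7w^2}$. Consequently we can let $w=w_n\to\infty$ so slowly that w.h.p.
\begin{equation}\label{good}
|J|\le e^{3w^2},\qquad \min(|r_{ij}|,1-r_{ij})\le e^{-7w^2}\quad\mbox{for all }i,j\in J .
\end{equation}
We condition on a value of $Z'$ satisfying \eqref{good}. Off this event, the sums over clusters below are taken to be empty.

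Choose an index $i(C)$ in each cluster $C$ of $J$, and put $Y_i=\ip{v_i}{Z''}$. The vector $(Y_{i(C)})_C$ has covariance $\mathrm{Id}+T$ with $\|T\|\le e^{-4w^2}$. Multiplying it by $(\mathrm{Id}+T)^{-1/2}$ gives independent $N(0,1)$ variables $U_C$, and conditionally on $Z'$
\[
\EE\sum_C(Y_{i(C)}-U_C)^2\le\|T\|^2,\qquad \EE\sum_C\sum_{i\in C}(Y_i-Y_{i(C)})^2\le2e^{-4w^2}.
\]
Hence
\begin{equation}\label{rigid}
\max_C\max_{i\in C}|\xi_i-m_i-wU_C|\to0\quad\mbox{in probability}.
\end{equation}
Define
\[
m_C=\max_{i\in C}m_i,\qquad t_C=m_C+wU_C,\qquad \omega_{C,a}=\max_{i\in C\cap I_a}e^{m_i-m_C},\qquad \pi_C=w^{-1}\varphi(m_C/w).
\]
Let $\Pi_n'$ be the point process of the pairs $(t_C,\omega_C)$, and let $\Theta_n$ be the measure on $\Sp$ which puts mass $\pi_C$ at $\omega_C$ for each $C$. Note that $\Theta_n$ is a function of $Z'$. The mean of $w^{-1}\varphi(m_i/w)$ is the density of $\xi_i$ at $0$, so $\EE\Theta_n(\Sp)\le2d$ by \eqref{int}. As $\Sp$ is compact, we may pass to a subsequence along which $\Theta_n$ converges in distribution to a random finite measure $\Theta$.

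Let $f\ge0$ be continuous on $(-\infty,\infty]\times\Sp$ and vanish for $t\le-L$. Given $Z'$, the $t_C$ are independent with densities $\pi_C\exp(tm_C/w^2-t^2/(2w^2))$. Since $|m_C/w^2+1|\le w^{-1/2}$, the exponential factor converges to $e^{-t}$ in $L^1[-L,\infty)$, uniformly in $C$. Also $\max_C\pi_C\le1/w$. It follows that
\begin{equation}\label{lap}
\EE\big(e^{-\int f\,\dd\Pi_n'}\mid Z'\big)=\exp\Big(-\iint(1-e^{-f(t,\omega)})e^{-t}\,\dd t\,\Theta_n(\dd\omega)\Big)+o_{\PP}(1).
\end{equation}

To compare $\Pi_n'$ with $\Pi_n$, fix $L'>L+1$. By \eqref{loc}, w.h.p.\ all indices with $\xi_i\ge-L'$ lie in $J$. The leaders above $-L'$ are then exactly the first maximizers in those clusters of $J$ which reach that level. If such a leader $i\in C$ has $\xi_i\ge-L-1$, then by \eqref{rigid}
\[
\xi_i=t_C+o_{\PP}(1),\qquad \max_a|\omega_{i,a}-\omega_{C,a}|\le e^{L+1-L'}+o_{\PP}(1).
\]
The number of indices above $-L-1$ is tight and $f$ is uniformly continuous. Letting $n\to\infty$ and then $L'\to\infty$, we get $\int f\,\dd\Pi_n-\int f\,\dd\Pi_n'\to0$ in probability. So by \eqref{lap} the Laplace functionals of $\Pi_n$ converge to that of the stated Cox process.

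Let $V_n$ be defined as in \eqref{mix} with $\Theta_n$ in place of $\Theta$. The computation leading to \eqref{lap} also shows that, given $Z'$, the event $\{t_C+\ln\omega_{C,a}\le x_a\mbox{ for all }C,a\}$ has probability $e^{-V_n(\bx)}+o_{\PP}(1)$. Shifting all coordinates of $\bx$ by $\eta$ multiplies $V_n(\bx)$ by $e^{-\eta}$. Hence \eqref{loc} and \eqref{rigid} give
\begin{equation}\label{cond}
\PP(\bM_n\le\bx\mid Z')=e^{-V_n(\bx)}+o_{\PP}(1),
\end{equation}
and \eqref{mix} follows.

Finally, for $\bx\in(-\infty,\infty]^d$ with at least one finite coordinate, let
\[
N^*(\bx)=\Pi_n\big\{(t,\omega):\max_a\omega_ae^{t-x_a}>1\big\},\qquad N(\bx)=\#\{k:\bX_{nk}\not\le u_n(\bx)\}.
\]
The boundary of the set in the first expression has zero limiting intensity. So $N^*(\bx)$ converges to a mixed Poisson variable with parameter $V(\bx)$. By Theorem \ref{th1}, w.h.p.\ the indices above $\min_ax_a$ split into clusters, and $N^*(\bx)$ is the number of these clusters which contain an index $i=(k,a)$ with $\xi_i>x_a$. By \eqref{pair}, w.h.p.\ no vector $\bX_{nk}$ has entries in two different clusters. Thus $N^*(\bx)\le N(\bx)$ w.h.p., and Fatou's lemma gives \eqref{dom}. The choice $x_a=0$ with all other coordinates infinite gives $\EE\vartheta_a\le1$. \QED

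\prooftheo{th3} We work along a subsequence as in the preceding proof, with $s=w_n/b_n$. By \eqref{mix}, $\EE\exp(-\vartheta_ae^{-x})=\exp(-\theta_ae^{-x})$ for all $x$. Uniqueness of Laplace transforms gives $\vartheta_a=\theta_a$ almost surely.

Given $Z'$, the vectors $\bM_n$ and $\widetilde\bM_n$ are independent with the same law. By \eqref{cond}, the pair $(\bM_n,\widetilde\bM_n)$ converges in distribution in $[-\infty,\infty)^{2d}$ to a pair $(\bM,\widetilde\bM)$ whose members, given $\Theta$, are independent with distribution function $e^{-V}$. Since $\vartheta_a$ is constant, $M_a$ and $\widetilde M_a$ are independent.

Apply Lemma \ref{trans} with $h_a=M_{n,a}$ and $t=1-s^2$. By \eqref{int}, all moments of $\chi(M_{n,a})$ are bounded in $n$. Hence
\[
\Psi_{\chi(h_a)}(t)=\operatorname{Cov}\big(\chi(M_{n,a}),\chi(\widetilde M_{n,a})\big)\to0 .
\]
The map $f\mapsto\Psi_f(t)^{1/2}$ is a seminorm, so $\Psi_g(t)\to0$, and the lemma gives $\Psi_f(t)\to0$. In the limit this says that $\EE(\prod_a\phi_a(M_a)\mid\Theta)$ has variance zero. Letting $\phi_a$ decrease to the indicator of $(-\infty,x_a]$ shows that $V(\bx)$ is almost surely constant for each $\bx$. As $V$ is continuous, it is deterministic. So is $\Theta$, because a max-stable law determines its spectral measure on $\Sp$. \QED

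\prooftheo{th4} It suffices to prove pointwise convergence along a subsequence as in Theorem \ref{th2}. Uniformity then follows from P\'olya's theorem, because the limit will be a continuous distribution function. By \eqref{marg} and Jensen's inequality,
\[
e^{-1}=\EE e^{-\vartheta_a}\ge e^{-\EE\vartheta_a}\ge e^{-1},
\]
so $\vartheta_a=1$ almost surely. By Theorem \ref{th3}, applied along the subsequence, $V$ is deterministic.

Let $N_a(x)$ and $N_a^*(x)$ denote $N(\bx)$ and $N^*(\bx)$ when $x_a=x$ and the other coordinates are infinite. Then $N_a^*(x)\le N_a(x)$ w.h.p., $N_a^*(x)$ converges to a Poisson variable with mean $e^{-x}$, and $\EE N_a(x)\to e^{-x}$. Fatou's lemma shows that $\EE(N_a(x)-N_a^*(x))_+\to0$. So $N_a(x)=N_a^*(x)$ w.h.p., and $N_a(x)$ converges both in distribution and in mean value. For every $x\in\RR$ and $a\le d$ we conclude:
\begin{itemize}
\item[(U)] the variables $N_a(x)$ are uniformly integrable;
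\item[(S)] w.h.p.\ there are no distinct $i,j\in I_a$ with $\xi_i,\xi_j>x$ and $r_{ij}>1/2$.
\end{itemize}
We shall also use that $\xi_j-r_{ij}\xi_i$ is independent of $\xi_i$ and is normal with mean $-b_n^2(1-r_{ij})$ and variance $b_n^2(1-r_{ij}^2)$.

$(i)$ For two entries of the same vector $\bX_{nk}$, this mean and variance are bounded. Hence the mean number of vectors which are counted by $N(\bx)$ and have an entry with $\xi_j\le-L$ tends to $0$ as $L\to\infty$, uniformly in large $n$. Suppose there is no such vector, and that two different vectors counted by $N(\bx)$ meet the same cluster of the indices above $-L$. Then their first entries lie in that cluster too, which by (S) has probability tending to zero. Therefore $N(\bx)=N^*(\bx)$ w.h.p. Since $N(\bx)\le\sum_aN_a(x_a)$, property (U) gives $\EE N(\bx)\to V(\bx)$. The claim follows because
\[
\prod_k\PP(\bX_{nk}\le u_n(\bx))=\exp(-\EE N(\bx))+o(1).
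\]

$(ii)$ Write $\xi_k$ and $\eta_l$ for the normalized entries of the two components, and $r_{kl}$ for their correlation. Let $l(k)$ be an index with $r_{k,l(k)}=\rho_{nk}$, and let
\[
N_{12}=\#\{k:\ \xi_k>x,\ \mbox{and }\eta_l>y\mbox{ for some $l$ with }r_{kl}\ge9/10\}.
\]
By Theorem \ref{th1} and (S), $N^*(x,y)=N_1(x)+N_2(y)-N_{12}$ w.h.p. As $N_{12}\le N_1(x)$, property (U) gives $V(x,y)=e^{-x}+e^{-y}-\lim\EE N_{12}$. We claim that
\begin{equation}\label{match}
\EE N_{12}=\sum_{k=1}^n\PP(\xi_k>x,\ \eta_{l(k)}>y)+o(1).
\end{equation}
By \eqref{pair}, the terms with $\rho_{nk}<9/10$ add up to $o(1)$. With $\mathcal K_k=\{l\ne l(k):r_{kl}\ge9/10\}$, it remains to show that
\begin{equation}\label{rest}
\sum_{k=1}^n\PP(\xi_k>x,\ \exists\, l\in\mathcal K_k:\ \eta_l>y)\to0 .
\end{equation}
By (U) and \eqref{int}, intersecting these events with $\{M_{n,1}\le L,\ M_{n,2}\le L\}$ changes the sum arbitrarily little if $L\ge\max(|x|,|y|)$ is large. On the intersection,
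\[
h_k=\max_{l\in\mathcal K_k}\zeta_{kl},\qquad \zeta_{kl}=\eta_l-r_{kl}\xi_k,
\]
lies in $[-2L,2L]$, and $h_k$ is independent of $\xi_k$. So if \eqref{rest} fails, there are $L$ and $\varepsilon>0$ such that, for infinitely many $n$, we have $\PP(|h_k|\le2L)\ge\varepsilon$ for at least $\varepsilon n$ values of $k$.

Fix such a $k$, and let $\nu_k$ be the measure on $\mathcal K_k$ defined after \eqref{win}, with $2L$ in place of $L$. There are two cases.
\begin{itemize}
\item If $\nu_k(l)\ge\varepsilon/3$ for some $l$, then $\zeta_{kl}$ has bounded variance. Hence $b_n^2(1-\rho_{nk})\le b_n^2(1-r_{kl})$ is bounded, and both $\zeta_{kl}$ and $\zeta_{k,l(k)}$ have bounded means and variances.
\item Otherwise $\mathcal K_k$ splits into two sets, each of $\nu_k$-measure at least $\varepsilon/3$. By \eqref{sub}, Lemma \ref{ehr} applies to both.
\end{itemize}
In either case there is $L'=L'(L,\varepsilon)$ such that, with probability at least $1/2$, two distinct indices $l,l'$ satisfy $r_{kl},r_{kl'}\ge9/10$ and $\zeta_{kl},\zeta_{kl'}>-L'$. This event is independent of $\xi_k$. Together with $\xi_k>0$ it implies, by \eqref{tri}, the event $B$ that two of the $\eta_l$ exceed $-L'$ and have correlation greater than $1/2$. Summing over $k$ gives $\EE(N_1(0)\mathbf 1_B)\ge\varepsilon/2$. This contradicts (U) and (S), so \eqref{match} holds.

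The theorem of H\"usler and Reiss \eqref{HRl}, the compactness of $[0,\infty]$ and the continuity of $H_\lambda$ in $\lambda$ give, uniformly in $k$,
\[
n\,\PP(\xi_k>x,\ \eta_{l(k)}>y)=e^{-x}+e^{-y}+\ln H_{\lambda_{nk}}(x,y)+o(1).
\]
By \eqref{match}, $V(x,y)=-\lim n^{-1}\sum_k\ln H_{\lambda_{nk}}(x,y)$, which is the first assertion. The second follows because the laws on $[0,\infty]$ form a compact set and the function $\int\ln H_\lambda\,\nu(\dd\lambda)$ determines $\nu$, see \cite[Theorem 2.5]{EKS}. \QED

\proofkorr{cor} $(i)$ The condition is necessary because both margins of $H_\lambda$ equal $\Lambda$. Conversely, Theorem \ref{th4}(i) reduces the claim to independent pairs, for which it is the theorem of \cite{HR}.

$(ii)$ Let $a\ne a'$. By Theorem \ref{th1} with $\delta<\min(1-r,1/10)$, w.h.p.\ no cluster of the indices above $0$ meets both $I_a$ and $I_{a'}$. So w.h.p.\ $\Pi_n$ has no point in the open set $\{(t,\omega):t<\infty,\ e^t\min(\omega_a,\omega_{a'})>1\}$, and almost surely neither has its limit. The intensity of this set is $\int\min(\omega_a,\omega_{a'})\,\Theta(\dd\omega)$, which must therefore vanish. Thus $\Theta$ is carried by the coordinate vectors, and $V(\bx)=\sum_a\vartheta_ae^{-x_a}$. \QED

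\end{document}
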